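# The Ratio 1 − 1/e Is Optimal for Maximum Target Coverage with Limited Mobility in Three Dimensions, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Maximum Target Coverage with Limited Mobility (MTCLM) problem, sensors with a common sensing radius move within prescribed distance limits to cover as many targets as possible. Liang, Shen and Chen introduced the problem in the plane, gave a $(1-1/e)$-approximation by linear programming, and asked for a better ratio. Their method works in every fixed dimension. We prove that in three dimensions no larger constant ratio is achievable in polynomial time unless P = NP. This holds even when all targets can be covered, the targets lie on a cylinder, and the sensors start on its axis. These instances use several different limits, all much smaller than the sensing radius. In four dimensions we prove the same bound when all sensors share one limit, which may be any fixed positive rational multiple of the radius. In both settings the integrality gap of the linear program is exactly $1-1/e$. Conversely, in fixed dimension and with limits at most a constant times the radius, relaxing the limits by any fixed factor greater than one permits a better ratio. Our lower bounds do not apply to the plane.

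**Keywords:** hardness of approximation; integrality gap; mobile sensors; target coverage; three-dimensional sensor network

## 1. Introduction

A mobile sensor can repair a poor deployment by moving, but its battery limits how far it can go. Liang, Shen and Chen [1] modelled this by the MTCLM problem: each sensor has its own distance limit, and the number of covered targets is to be maximized. They proved the problem NP-hard and rounded a linear program (LP) to obtain the ratio $1-1/e$. They left a better ratio as an open direction.

In this paper, we study how far that ratio can be improved. The model of [1] is planar, but its rounding uses no geometry and applies equally to underwater or aerial networks, where sensing regions are balls. One might expect congruent balls in low dimension to be easier than arbitrary sets. We show that in three dimensions they are not. The difficulty comes entirely from the distance limits: in each of our instances, a single unrestricted sensor could cover every target.

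Our contributions are the following:

1. We prove that MTCLM in $\mathbb R^3$, with individual limits, is NP-hard to approximate within $1-1/e+\varepsilon$ for every fixed $\varepsilon>0$. If the algorithm may use a fixed number $\beta$ of copies of each sensor, the threshold is exactly $1-e^{-\beta}$.
2. We prove the same in $\mathbb R^4$ with one common limit $d$, for every fixed positive rational ratio of $d$ to the sensing radius.
3. We show, with no complexity assumption, that the LP of [1] has integrality gap exactly $1-1/e$ in both settings.
4. We show that these bounds depend on strict enforcement of the limits. In fixed dimension, with limits at most a constant times the radius, any fixed relative slack allows a ratio above $1-1/e$.

Section 2 reviews related works. Section 3 defines the problem and derives the hardness results from a transfer theorem, which is proved in Section 4. Section 5 compares the lower bounds with algorithms. Section 6 discusses what remains open.

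## 2. Related Works

Liao et al. [2] studied how to cover all targets with minimum total movement. Nguyen and Liu [3] gave an NP-hardness proof for that problem, and Chen et al. [4] gave a PTAS when the sensors leave from base stations. For MTCLM, the only published lower bound we know is the NP-hardness in [1]. That proof uses unlimited movement, a case which has a PTAS in the plane [5].

For arbitrary set systems, Feige [6] proved that $1-1/e$ is the best ratio for maximum coverage. Geometry often helps. Choosing a given number of disks from a list has a PTAS [7], and Bhore, Chan and Manurangsi [8] beat $1-1/e$ for pseudodisks and other families of low shallow cell complexity. On the negative side, maximum coverage is APX-hard for rectangles and for halfspaces in $\mathbb R^4$ [9], and for a given list of unit balls in $\mathbb R^3$ [8]. Reference [8] also proves $(1-1/e+\varepsilon)$-hardness for boxes, in a dimension that depends on $\varepsilon$. Hardness for a list of balls does not by itself carry over to MTCLM, because a sensor that can reach two listed positions can also stop anywhere between them.

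Several of our tools are borrowed. Lemma 1 is a variant of Feige's reduction [6]. The blocks of Section 4.1 follow the dyadic rectangles used by Pach and Tardos [10] for $\varepsilon$-nets, a structure recently carried over to balls in $\mathbb R^3$ [11]. Brönnimann and Devillers [12] showed that unit balls through a common point can cross in a grid-like pattern. We label blocks with the inner-product extractor [13]. Lemma 2 is the dense model theorem of Green and Tao [14] in cut-norm form [15], with a boosting proof in the style of [16]. We combine these tools with two new placements of sensors, in which the distance limit alone confines each sensor to one block of one row.

## 3. Preliminary and Problem Statement

### 3.1. Network Model and Problem Definition

We use the model of [1] in $\mathbb R^n$, with $n$ fixed. All input numbers are rational. Targets are distinct and unweighted. Several sensors may share a starting point.

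**Definition 1.** *MTCLM in $\mathbb R^n$: We are given a set $\mathcal T$ of $N$ targets, $M$ sensors with starting points $s_i$ and limits $d_i$, and a radius $r$. A position $c$ is admissible for sensor $i$ if $|c-s_i|\le d_i$, and it covers a target $t$ if $|t-c|\le r$. Choose an admissible position for every sensor so that the number of covered targets is maximized.*

Let $\mathcal A_i$ be the family of target sets covered from admissible positions of sensor $i$. The relaxation used in [1] is

$$\max\sum_{t\in\mathcal T}Y_t\quad\text{s.t.}\quad \sum_{\mathcal U\in\mathcal A_i}X_{i\mathcal U}\le1,\qquad \sum_i\sum_{\mathcal U\in\mathcal A_i:\,t\in\mathcal U}X_{i\mathcal U}\ge Y_t,\qquad X_{i\mathcal U},Y_t\in[0,1].\tag{1}$$

**Table 1.** Notations.

| Symbol | Definition |
|---|---|
| $\mathrm{OPT}$ | the maximum number of covered targets |
| $\mathrm{OPT}_\beta$ | the same, after each sensor is replaced by $\beta$ identical sensors |
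| $\mathrm{LP}$ | the optimal value of (1) |
| $[k]$ | the set $\{1,\dots,k\}$ |
| $\mathbb E$ | expectation, over uniform arguments unless stated otherwise |

### 3.2. Hardness of the Problem

We consider two classes of instances, both with $r=1$.

- A *cylinder instance* lies in $\mathbb R^3$. Its targets lie on a cylinder of radius 1, its sensors start on the axis, and all limits are less than 1.
- A *$d$-uniform instance* lies in $\mathbb R^4$, and all its limits equal $d$.

**Theorem 1.** *Fix an integer $\beta\ge1$ and $0<\varepsilon<e^{-\beta}$. For cylinder instances, it is NP-hard to distinguish $\mathrm{OPT}=N$ from $\mathrm{OPT}_\beta\le(1-e^{-\beta}+\varepsilon)N$. This holds with a number of distinct limits bounded in terms of $\beta$ and $\varepsilon$.*

**Theorem 2.** *For every fixed rational $d>0$, the same distinction is NP-hard for $d$-uniform instances.*

Taking $\beta=1$ rules out every constant ratio above $1-1/e$, unless P = NP. Both theorems extend to higher dimensions, since projecting a position onto the subspace containing the instance increases no relevant distance.

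We reduce from the following kind of set system.

**Definition 2.** *An $f$-class system is a finite ground set $\Omega$ with an indexed family $\mathcal F$ of subsets, divided into $f$ classes so that the members of each class are pairwise disjoint. For $z\ge0$, let $\operatorname{miss}(z)$ be the least expected fraction of $\Omega$ left uncovered by a random subfamily of expected size at most $z$.*

**Lemma 1.** *For every integer $\beta\ge1$ and $0<\varepsilon<e^{-\beta}$ there is an $f$ with the following property. Given an $f$-class system and an integer $1\le b\le|\mathcal F|$ with $\beta b\le\varepsilon|\Omega|$, it is NP-hard to distinguish the case that $b$ members cover $\Omega$ from the case $\operatorname{miss}(\beta b)\ge e^{-\beta}-\varepsilon$.*

**Proof.** We use the hardness of Label Cover [6,17,18]. For every $\sigma>0$ there are finite alphabets $A,B$, with $|B|\ge2$, for which the following is NP-hard. Given a biregular bipartite graph on $U\cup V$ and a map $\pi_{uv}:A\to B$ on each edge, distinguish whether some labelling satisfies every edge or every labelling satisfies at most a fraction $\sigma$ of them. An edge $uv$ is satisfied if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

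Choose $k\ge2$ with $(1-1/k)^{\beta k}\ge e^{-\beta}-\varepsilon/3$ and $\beta/k\le\varepsilon$. Choose $L$ with $(1-1/k)^L\le\varepsilon/3$, and put $\sigma=\varepsilon/(3k^2L^2)$.

Let $\Omega$ consist of all tuples $(v,u_1,\dots,u_k,\chi)$, where $v\in V$, each $u_i$ is a neighbour of $v$, and $\chi:B\to[k]$. For $(i,u,a)\in[k]\times U\times A$, let $S_{i,u,a}$ contain the tuples with $u_i=u$ and $\chi(\pi_{uv}(a))=i$. The class of this set is $(i,a)$, so $f=k|A|$. Put $b=k|U|$. Since $|\Omega|\ge k^2|U|$, we have $\beta b\le\varepsilon|\Omega|$.

If a labelling $\ell$ satisfies every edge, the $b$ sets $S_{i,u,\ell(u)}$ cover $\Omega$. Indeed, a tuple lies in the set with $i=\chi(\ell(v))$ and $u=u_i$.

Now suppose every labelling satisfies at most a fraction $\sigma$. Fix a subfamily $\mathcal C$, and let $A_i(u)=\{a:S_{i,u,a}\in\mathcal C\}$. For a random $(v,u_1,\dots,u_k)$, put $m=\sum_i|A_i(u_i)|$. By biregularity, $\mathbb E m=|\mathcal C|/|U|$. Say that indices $i\ne i'$ *collide* if $m\le L$ and the sets $\pi_{u_iv}(A_i(u_i))$ and $\pi_{u_{i'}v}(A_{i'}(u_{i'}))$ intersect.

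A given pair collides with probability at most $L^2\sigma$. To see this, label each $u$ by a random element of $A_i(u)$. Label each $v$ by $\pi_{u'v}(a')$, for a random neighbour $u'$ and a random $a'\in A_{i'}(u')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $L^{-2}$ times the collision probability.

If $m\le L$ and no pair collides, a random $\chi$ leaves the tuple uncovered with probability at least $(1-1/k)^m$. Hence $\mathcal C$ misses a fraction at least

$$\mathbb E(1-1/k)^m-(1-1/k)^L-k^2L^2\sigma .$$

If $\mathcal C$ is random with expected size at most $\beta b$, then $\mathbb Em\le\beta k$. Jensen's inequality gives $\operatorname{miss}(\beta b)\ge e^{-\beta}-\varepsilon$. $\square$

The main step is to transfer such systems to sensor networks.

**Theorem 3.** *Fix $f\ge1$, $0<\varepsilon<1$ and a rational $d>0$. Given an $f$-class system and an integer $1\le b\le|\mathcal F|$, one can construct in polynomial time a cylinder instance with at most $f$ distinct limits, and also a $d$-uniform instance, each with the following properties.*

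*(a) If $b$ members of $\mathcal F$ cover $\Omega$, then $\mathrm{OPT}=N$.*

*(b) If there are weights $w_S\ge0$ with $\sum_Sw_S=b$ and $\sum_{S\ni\omega}w_S\ge1$ for all $\omega\in\Omega$, then $\mathrm{LP}=N$.*

*(c) For every integer $\beta\ge1$,*
$$\mathrm{OPT}_\beta\le\bigl(1-\operatorname{miss}(\beta b)+\beta b/|\Omega|+\varepsilon\bigr)N .$$

**Proof of Theorems 1 and 2.** Apply Lemma 1 and then Theorem 3(a),(c), with $\varepsilon/3$ in place of $\varepsilon$. $\square$

## 4. Constructions

In this section, we prove Theorem 3. We first replace the set system by a system of rows and blocks, and then realize that system by sensors.

### 4.1. Rows and Blocks

For a finite set $\Gamma$ and a function $G:\Gamma\times\Gamma\to\mathbb R$, let

$$\|G\|_\square=\max_{I,J\subseteq\Gamma}\bigl|\mathbb E[G\,\mathbf 1_{I\times J}]\bigr| .$$

By bilinearity, $|\mathbb E[G(x,y)\phi(x)\psi(y)]|\le\|G\|_\square$ for all $\phi,\psi:\Gamma\to[0,1]$.

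**Lemma 2.** *For every $0<\delta<1$ there is a $\gamma>0$, independent of $\Gamma$, with the following property. If $0\le F\le\nu$, $\mathbb E\nu=1$ and $\|\nu-1\|_\square\le\gamma$, then some $g:\Gamma\times\Gamma\to[0,1]$ satisfies $\mathbb Eg=\mathbb EF$ and $\|F-g\|_\square\le2\delta$.*

**Proof.** Put $T=\lceil4/\delta^2\rceil$ and $\gamma=\delta/(2\cdot4^T)$. Write $\langle G,G'\rangle=\mathbb E[GG']$.

Suppose that no $[0,1]$-valued $g$ has $\|F-g\|_\square\le\delta$. Start with $g_1=0$. For $t=1,\dots,T$, choose $u_t=\pm\mathbf 1_{I_t\times J_t}$ with $\langle F-g_t,u_t\rangle>\delta$, and let $g_{t+1}$ be $g_t+\delta u_t/2$ truncated to $[0,1]$. Put $u=\sum_tu_t$ and $g^*=\mathbf 1[u>0]$. Truncation does not increase the distance to $g^*$, so

$$\|g_{t+1}-g^*\|_2^2\le\|g_t-g^*\|_2^2-\delta\langle g^*-g_t,u_t\rangle+\delta^2/4 .$$

Summing gives $\sum_t\langle g^*-g_t,u_t\rangle\le1/\delta+\delta T/4\le\delta T/2$.

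The function $u^+=\max(u,0)$ takes values in $[0,T]$. It is constant on each of at most $4^T$ product sets that partition $\Gamma\times\Gamma$. Therefore

$$\langle F,u\rangle\le\langle\nu,u^+\rangle\le\mathbb Eu^++T4^T\gamma=\langle g^*,u\rangle+\delta T/2 .$$

Together these give $\sum_t\langle F-g_t,u_t\rangle\le\delta T$, a contradiction.

So some $g$ has $\|F-g\|_\square\le\delta$, and in particular $|\mathbb Eg-\mathbb EF|\le\delta$. Since $\mathbb EF\in[0,1]$, a convex combination of $g$ with the constant 0 or 1 has mean $\mathbb EF$. This changes $g$ by at most $\delta$ in $L^1$, and hence in $\|\cdot\|_\square$. $\square$

Fix $\delta=\varepsilon/(2f)$ and the corresponding $\gamma$.

**Labels.** Index the classes by $\mathbb Z_f$. Whenever a class does not cover an element $\omega$, add to it a *dummy* member $\{\omega\}$. Each class $c$ then has exactly one member $S_c(\omega)$ containing $\omega$. Let $p$ be the least prime that is at least $1/\gamma$ and at least the number of members. Identify the members with distinct elements of $\mathbb F_p$.

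Put $\Gamma=\mathbb F_p^5$ and $Q=p^5$. For $x,y\in\Gamma$ and $a\in\mathbb F_p$, define

$$\operatorname{lab}(x,y)=x^{(0)}+\sum_{i=1}^4x^{(i)}y^{(i)},\qquad \nu_a(x,y)=p\cdot\mathbf 1[\operatorname{lab}(x,y)=a].$$

For each $y$, every label is taken by exactly $Q/p$ values of $x$. Thus $\mathbb E\nu_a=1$. We also have

$$\|\nu_a-1\|_\square\le1/p\le\gamma.\tag{2}$$

Indeed, $\nu_a-1=\sum_{k=1}^{p-1}\zeta^{k(\operatorname{lab}-a)}$, where $\zeta$ is a primitive $p$-th root of unity. For $k\ne0$, the $p^4\times p^4$ matrix with entries $\zeta^{k\sum_{i=1}^4x^{(i)}y^{(i)}}$ has orthogonal rows and operator norm $p^2$. So each of the $p-1$ terms, averaged against $\mathbf 1_{I\times J}$, has absolute value at most $p^{-2}$.

**Sites, rows and blocks.** From now on $x=(x_1,\dots,x_f)$ and $y=(y_1,\dots,y_f)$ range over $\Gamma^f$. A *site* is a tuple $(\omega,\tau,x,y)$, with $\omega\in\Omega$ and $\tau\in\mathbb Z_f$, such that

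$$\operatorname{lab}(x_j,y_j)=S_{j+\tau}(\omega)\qquad\text{for all }j\in[f].$$

Each pair $(\omega,\tau)$ has $(Q^2/p)^f$ sites, so the number of sites is polynomial. For each *level* $j\in[f]$:

- a *row* is specified by $(y_j,\dots,y_f)$;
- a *block* of that row is specified by $(x_1,\dots,x_j)$ in addition, and has label $\operatorname{lab}(x_j,y_j)$.

A row or block contains the sites with the specified entries, and may be empty. Each site lies in one block of each level. The labels of these $f$ blocks are exactly the members containing its element $\omega$.

A row of level $j$ has $Q^j/p$ blocks with each label. We give it the *quota* $bQ^j/p$. Each level has $Q^{f+1}$ blocks, and the quotas of all rows sum to

$$M=fbQ^{f+1}/p .$$

**Lemma 3.** *Any collection of at most $\beta M$ blocks leaves uncovered a fraction at least $\operatorname{miss}(\beta b)-\beta b/|\Omega|-\varepsilon$ of the sites.*

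**Proof.** Let $\phi_j(x_1,\dots,x_j,y_j,\dots,y_f)$ be 0 if the corresponding block of level $j$ is chosen, and 1 otherwise. Put $F_{j,a}=\phi_j\cdot\nu_a(x_j,y_j)$.

For each fixed value of $(x_1,\dots,x_{j-1},y_{j+1},\dots,y_f)$, apply Lemma 2 and (2) to $F_{j,a}$ as a function of $(x_j,y_j)$. This gives a $[0,1]$-valued function $g_{j,a}$ of the same variables as $\phi_j$.

Fix $(\omega,\tau)$, and write $F_j,g_j,\nu_j$ for the functions with $a=S_{j+\tau}(\omega)$. The uncovered fraction of the sites of this pair is $\mathbb E_{x,y}\prod_jF_j$. We have

$$\prod_jF_j-\prod_jg_j=\sum_j\Bigl(\prod_{i<j}g_i\Bigr)(F_j-g_j)\Bigl(\prod_{i>j}\phi_i\Bigr)\Bigl(\prod_{i>j}\nu_i(x_i,y_i)\Bigr).$$

In the $j$-th term, fix all variables except $x_j$ and $y_j$. The product of the $g_i$ does not depend on $x_j$, and the product of the $\phi_i$ does not depend on $y_j$. Both lie in $[0,1]$. The last product is a nonnegative constant, whose mean over the fixed variables is 1. So the mean of the term is at most $2\delta$ in absolute value, and

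$$\Bigl|\mathbb E\prod_jF_j-\mathbb E\prod_jg_j\Bigr|\le2f\delta=\varepsilon.\tag{3}$$

Now form a random subfamily as follows. Choose $\tau,x,y$ uniformly and independently. For each $j$ and each member $a$ of class $j+\tau$, include $a$ independently with probability $1-g_{j,a}(x,y)$. An element $\omega$ is missed with probability $\mathbb E_{\tau,x,y}\prod_jg_{j,S_{j+\tau}(\omega)}$. By (3), the expected missed fraction of $\Omega$ exceeds the uncovered fraction of sites by at most $\varepsilon$.

Let $n_j$ be the number of chosen blocks of level $j$. Since $\mathbb Eg_{j,a}=\mathbb EF_{j,a}$ and $\sum_a\nu_a=p$, the expected size of the subfamily is at most

$$\frac1f\sum_j\sum_{a\in\mathbb F_p}(1-\mathbb EF_{j,a})=\frac pf\sum_j(1-\mathbb E\phi_j)=\frac{p\sum_jn_j}{fQ^{f+1}}\le\beta b .$$

Deleting its dummy members raises the expected missed fraction by at most $\beta b/|\Omega|$. What remains is a random subfamily of $\mathcal F$, which misses an expected fraction at least $\operatorname{miss}(\beta b)$. $\square$

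### 4.2. From Blocks to Sensors

**Definition 3.** *An MTCLM instance realizes the block system if its targets correspond bijectively to the sites, its sensors are divided among the rows according to the quotas, and every sensor satisfies:*

*(R1) for each block of its row, some admissible position covers all targets of that block;*

*(R2) the targets covered from any one admissible position lie in a single block of its row.*

**Lemma 4.** *Every realization has properties (a), (b) and (c) of Theorem 3.*

**Proof.** For (a), consider the blocks whose labels belong to the cover. Their number in each row equals its quota, so by (R1) the sensors can cover them all. Every site lies in one of them.

For (b), note that by (R1) and (R2) each nonempty block belongs to $\mathcal A_i$ for every sensor $i$ of its row. Let each sensor of level $j$ put mass $w_Sp/(bQ^j)$ on each nonempty block of its row with label $S\in\mathcal F$. Its total mass is at most 1. Each such block receives total mass $w_S$, so every target receives at least 1.

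For (c), by (R2) the targets covered by the $\beta M$ sensors lie in at most $\beta M$ blocks. Apply Lemma 3. $\square$

It remains to construct the two realizations. Both use the following encoding. Identify $\Gamma$ with $\{0,\dots,Q-1\}$, and put

$$\lambda=\frac1{100Q},\qquad\kappa_j=\frac{\lambda^{2j}}{100}.$$

Assign to the pairs $(\omega,\tau)$ distinct multiples $\iota(\omega,\tau)\in[0,1)$ of $1/(f|\Omega|)$. For a site, define

$$\xi=\sum_{i=1}^fx_i\lambda^i+\iota(\omega,\tau)\lambda^{f+1}.$$

The terms after the $j$-th sum to a number in $[0,\lambda^j/50]$. Hence $0\le\xi\le1/50$, and $\xi$ determines $(\omega,\tau,x)$. For two sites,

$$|\xi-\xi'|\le\lambda^j/50\ \text{ if they agree on }x_1,\dots,x_j,\qquad|\xi-\xi'|\ge0.98\lambda^j\ \text{ otherwise}.\tag{4}$$

### 4.3. Three Dimensions

We place each row in a thin horizontal band of the cylinder. Its sensors start on the axis just below the band, with a limit that barely lets them reach it. A sensor can choose its direction freely, but can cover only a short arc.

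Let

$$u(\xi)=\Bigl(\frac{1-\xi^2}{1+\xi^2},\frac{2\xi}{1+\xi^2}\Bigr),\qquad\mu=\lambda^{2f+2},\qquad h_j=\mu^{f+1-j}.$$

The vector $u(\xi)$ has length 1, and $|u(\xi)-u(\xi')|=2|\xi-\xi'|/\sqrt{(1+\xi^2)(1+\xi'^2)}$. So on $[0,1]$,

$$|\xi-\xi'|\le|u(\xi)-u(\xi')|\le2|\xi-\xi'|.\tag{5}$$

**Construction 1.**

1. For each site, place a target at $\bigl(u(\xi),\,4\sum_{i=1}^fy_ih_i\bigr)$.
2. For each row of level $j$, put $z_0=4\sum_{i\ge j}y_ih_i$, and start its sensors at $(0,0,z_0-h_j)$.
3. Give these sensors the limit $(1+\kappa_j)h_j^2/2$.

All numbers are rational, with $O(f^2\log Q+\log|\Omega|)$ bits.

**Lemma 5.** *Construction 1 is a cylinder instance with $f$ distinct limits that realizes the block system.*

**Proof.** The digits $y_1,\dots,y_{j-1}$ contribute to the height of a target at most

$$4Q\sum_{i<j}h_i\le8Q\mu h_j\le\kappa_jh_j/12.\tag{6}$$

In particular the height determines $y$, so the targets are distinct.

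Fix a sensor of level $j$ and move the origin to its starting point. Write $h=h_j$, $\kappa=\kappa_j$, and $d=(1+\kappa)h^2/2$ for its limit. Since $h^2\le\kappa/4$, we have

$$d\ge h^2/2,\qquad d^2\le\kappa h^2/4,\qquad 2d+d^2\le(1+2\kappa)h^2.\tag{7}$$

Write a target as $(u,H)$, where $|u|=1$. By (6), targets in the sensor's row satisfy $H\ge h$ and $H^2\le(1+\kappa/4)h^2$.

*Proof of (R1).* The claim is trivial for an empty block. Otherwise take a target $(u_0,H_0)$ of the block, and move the sensor to the admissible position

$$c=\frac{d}{\sqrt{1+h^2}}\,(u_0,h).$$

Let $P=(u,H)$ be any target of the block. By (4) and (5), $|u-u_0|\le\lambda^j/25$, so $u\cdot u_0\ge1-\kappa/8$. Hence

$$P\cdot c\ge d\,\frac{1+h^2-\kappa/8}{\sqrt{1+h^2}}\ge d(1-\kappa/8).$$

It follows that

$$|P-c|^2-1=H^2+d^2-2P\cdot c\le h^2\bigl(1+\kappa/2-(1+\kappa)(1-\kappa/8)\bigr)<0 .$$

*Proof of (R2).* A target that the sensor can cover satisfies $1+H^2\le(1+d)^2$. By (7), $|H|<2h$.

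For a target outside the row, let $i\ge j$ be the largest index at which its $y$ differs from that of the row. By (6), its height differs from $z_0$ by at least $3h_i\ge3h$, so $|H|\ge2h$. Thus the sensor can cover only targets of its own row.

Suppose an admissible position $c$ covers two targets $P,P'$ at distance $\ell$. Let $Z$ be their midpoint, and put $w=\sqrt{1-\ell^2/4}\le1-\ell^2/8$. Since $|P|^2,|P'|^2\ge1+h^2$, the parallelogram law gives

$$|Z-c|\le w,\qquad|Z|^2\ge w^2+h^2 .$$

Therefore $w^2+h^2\le(w+d)^2$. By (7),

$$h^2\le d^2+2dw\le d^2+2d-d\ell^2/4\le(1+2\kappa)h^2-h^2\ell^2/8 .$$

So $\ell\le4\sqrt\kappa=0.4\lambda^j$. By (5) and (4), the two sites agree on $x_1,\dots,x_j$ and lie in the same block. $\square$

### 4.4. A Common Limit in Four Dimensions

Fix the common limit $d$ and put $R=1+d$. For a sensor starting at $s$, define the *depth* of a point $P$ as $D(P)=R^2-|P-s|^2$. We control the size of a covered set through this depth.

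For a position $c$, let $q=s+(R/d)(c-s)$. Then $c$ is admissible exactly when $|q-s|\le R$. Since $c=(s+dq)/R$, expanding the squares gives

$$R\bigl(|P-c|^2-1\bigr)=d|P-q|^2-D(P)+\frac dR\bigl(R^2-|q-s|^2\bigr).\tag{8}$$

So an admissible position covers $P$ only if $d|P-q|^2\le D(P)$. When $|q-s|=R$, this condition is also sufficient.

For a site, put

$$\eta=\sum_{i=1}^fy_i\lambda^{f+1-i},\qquad v=(\xi,\ \lambda^{f+1}\eta,\ \lambda^{f+1}\eta^2)\in\mathbb R^3 .$$

Then $0\le\eta\le1/50$ and $|v|\le1$, and $v$ determines the site.

For a row of level $j$, put $\eta_0=\sum_{i\ge j}y_i\lambda^{f+1-i}$ and $w=\lambda^{f+1-j}$. As in (4), sites of the row have $|\eta-\eta_0|\le w/50$, and all other sites have $|\eta-\eta_0|\ge0.98w$. A quadratic polynomial in $\eta$ is an affine function of $v$. So by expanding we obtain rational $a\in\mathbb R^3$ and $a_0$, depending on the row, with

$$2a\cdot v+a_0=d\kappa_j\Bigl(1-\frac{4(\eta-\eta_0)^2}{w^2}\Bigr).\tag{9}$$

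This quantity lies in $[0.99d\kappa_j,\ d\kappa_j]$ on the row and is negative at every other site. Put $a'=(a_0+|a|^2)/(2R)$.

**Construction 2.**

1. Let $\mu\le1$ be the largest power of $1/2$ such that $\mu^2(1+|a'|)^2\le0.09d\kappa_f$ for every row.
2. For each site, place a target at $P=\bigl(\mu v,\ R-\mu^2|v|^2/(2R)\bigr)$.
3. Start the sensors of each row at $s=(\mu a,\ \mu^2a')$, with limit $d$.

All numbers are rational and have polynomial bit length.

**Lemma 6.** *Construction 2 is a $d$-uniform instance that realizes the block system.*

**Proof.** Fix a sensor of level $j$. Direct expansion gives

$$D(P)=\mu^2(2a\cdot v+a_0)-\mu^4\bigl(|v|^2/(2R)+a'\bigr)^2 .$$

By (9) and the choice of $\mu$, targets outside its row have negative depth. Targets in its row satisfy

$$0.9\,d\kappa_j\mu^2\le D(P)\le d\kappa_j\mu^2.\tag{10}$$

*Proof of (R1).* Take a target $P'$ of a nonempty block. Let $q$ be a nearest point to $P'$ on the sphere $|q-s|=R$. Then

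$$|P'-q|=R-|P'-s|\le D(P')/R\le\mu\lambda^j/100 .$$

For any target $P$ of the block, (4) gives $|v-v'|\le\lambda^j/50+2\lambda^{f+1}/50\le\lambda^j/40$. Hence $|P-P'|\le2\mu|v-v'|\le\mu\lambda^j/20$. It follows that $|P-q|\le0.06\mu\lambda^j$, so

$$d|P-q|^2\le0.36\,d\kappa_j\mu^2\le D(P).$$

By (8), the position corresponding to $q$ covers the block.

*Proof of (R2).* By (8), a target covered from an admissible position has nonnegative depth, so it lies in the row. By (10), it is within $\mu\sqrt{\kappa_j}=\mu\lambda^j/10$ of $q$. Two targets covered together therefore have $|\xi-\xi'|\le\lambda^j/5$. By (4), they lie in the same block. $\square$

Lemmas 4, 5 and 6 prove Theorem 3.

## 5. Comparison with Algorithms

### 5.1. The Matching Ratio and the Integrality Gap

We first check that the rounding of [1] applies in fixed dimension. The family $\mathcal A_i$ is determined by the sign patterns of $N+1$ quadratic polynomials in $n$ variables. For fixed degree and fixed $n$, all realizable sign patterns can be listed in polynomial time, each with an algebraic sample point [19]. So (1) can be written down and solved in polynomial time.

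As in [1], let each of the $\beta$ copies of sensor $i$ independently choose $\mathcal U$ with probability $X_{i\mathcal U}$, and otherwise stay in place. A target $t$ is covered with probability at least

$$1-e^{-\beta Y_t}\ge(1-e^{-\beta})Y_t .$$

Conditional expectations give a deterministic schedule covering at least $(1-e^{-\beta})\mathrm{LP}\ge(1-e^{-\beta})\mathrm{OPT}$ targets. Thus the thresholds in Theorems 1 and 2 are exact. The comparison with the LP is also exact.

**Theorem 4.** *The infimum of $\mathrm{OPT}/\mathrm{LP}$ over cylinder instances with $\mathrm{LP}>0$ is $1-1/e$. The same holds for $d$-uniform instances, for every rational $d>0$.*

**Proof.** The rounding shows that the infimum is at least $1-1/e$.

For the converse, fix $k\ge2$ and put $f=kb$. Let $\Omega$ consist of the $k$-element subsets of $[f]$. For $i\in[f]$, let class $i$ have the single member $\{\omega:i\in\omega\}$. The weights $1/k$ satisfy Theorem 3(b), so $\mathrm{LP}=N$.

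Any $m$ members miss exactly $\binom{f-m}{k}$ elements. This is a nonincreasing convex sequence in $m$, so

$$\operatorname{miss}(b)\ge\binom{f-b}{k}\Big/\binom fk .$$

As $b\to\infty$, the right side tends to $(1-1/k)^k$, and $b/|\Omega|\to0$. By Theorem 3(c), the infimum is at most $1-(1-1/k)^k+\varepsilon$. Let $k\to\infty$ and $\varepsilon\to0$. $\square$

### 5.2. Relaxed Limits

If the limits may be exceeded slightly, it pays to send a small fraction of the sensors to random nearby positions.

**Theorem 5.** *Fix the dimension $n$ and rationals $\alpha,\delta>0$. There are a constant $K$ and a deterministic polynomial-time algorithm with the following property. On instances with all $d_i\le\alpha r$, it moves each sensor $i$ by at most $(1+\delta)d_i$ and covers at least $\bigl(1-e^{-1-1/(4K)}\bigr)\mathrm{OPT}$ targets, where $\mathrm{OPT}$ refers to the original limits.*

**Proof.** We may decrease $\delta$ so that $\alpha\delta\le2$. Fix a finite set $W$ of rational points in the ball of radius $1+\delta$ about the origin, such that every point of the concentric ball of radius $1+\delta/2$ is within $\delta/2$ of $W$. Let $K=|W|\ge2$.

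Suppose sensor $i$ can cover $t$, so $|t-s_i|\le r+d_i$. Moving from $s_i$ towards $t$ by at most $(1+\delta/2)d_i$ reaches a point within $r-\delta d_i/2$ of $t$. Hence some point of $s_i+d_iW$ covers $t$.

Solve (1) with the original limits, and put $\rho=1/(2K)$. Independently, each sensor follows the LP rounding with probability $1-\rho$, and otherwise moves to a uniformly random point of $s_i+d_iW$.

Let $m$ be the number of sensors that can cover $t$ under the original limits. If $m=0$, then $Y_t=0$. Otherwise the arithmetic–geometric mean inequality shows that $t$ is covered with probability at least

$$1-\Bigl(1-\frac{(1-\rho)Y_t}{m}-\frac\rho K\Bigr)^m\ge Y_t\bigl(1-(1-z)^m\bigr),\qquad z=\frac{1-\rho}m+\frac\rho K .$$

The inequality holds because the left side is concave and nonnegative for $Y_t\in[0,1]$. Now $(1-z)^m\le\exp(-mz-mz^2/2)$, and

$$mz+\frac{mz^2}2\ge1-\rho+\frac{\rho m}K+\frac{(1-\rho)^2}{2m}\ge1-\rho+\frac{1-\rho}K\ge1+\frac1{4K}.$$

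Sum over the targets and derandomize by conditional expectations. $\square$

## 6. Discussion

Unless P = NP, the ratio of Liang, Shen and Chen is the best constant possible in three dimensions, and in four dimensions even with one common limit. Any constant improvement for their planar problem must therefore use a property of disks that fails for congruent balls in $\mathbb R^3$. We prove no new lower bound in the plane, and the results for disks in [7,8] suggest that it behaves differently.

Our three-dimensional instances use limits that are far smaller than the sensing radius and far apart from each other. We do not know whether $1-1/e$ remains optimal in $\mathbb R^3$ when all sensors have the same limit, or when all limits are at least a constant fraction of the radius.
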